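\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[lined,boxed,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}

\title{Hidden Convexity in Multivariate Models\\ with Two Variance Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian model with covariance $\Gamma_1\otimes V_1+\Gamma_2\otimes V_2$ is the standard tool for analyzing $d$ traits in $n$ related individuals. Its restricted likelihood is not concave and is ordinarily maximized by local ascent. We bound the likelihood by a convex program in one $d\times d$ matrix and prove that, given enough data from the model, the bound is attained with high probability. When the true canonical heritabilities are bounded away from 0 and 1, it suffices that an effective sample size $R$ exceed a constant times $d\ln(e\kappa)$, where $\kappa$ is the condition number of the positive definite pair $(V_1,V_2)$. The global REML estimate is then unique and certifiable, its relative operator norm error has the optimal order $\sqrt{d/R}$, and a fit within $\eta$ of the maximal log-likelihood can be found in time polynomial in $n$, $\ln\kappa$, and $1/\eta$. A stronger sample size condition covers arbitrary true parameters, and an extension covers singular $V_1$ of nullity at least $d$. The result applies even to designs that have spurious local maxima with probability tending to one. For arbitrary data of full column rank the program determines the maximal log-likelihood within $nd/2$, and accuracy $cnd$ is NP-hard for some $c>0$.
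\end{abstract}

\section{Introduction}

Multivariate variance components models divide the covariance of several traits among known sources. The version with two components, one genetic and one environmental, underlies the animal model of breeders and multi-trait association mapping \citep{Meyer85,ZS14}. Phenotyping now yields hundreds of traits, but likelihood fits often become unreliable beyond a handful \citep{PJS22}.

Let $Y$ be a fully observed $n\times d$ response matrix. The model states that $\vect Y\sim N(0,\Omega)$ with
\[
\Omega=\Gamma_1\otimes V_1+\Gamma_2\otimes V_2\succ0 .
\]
The $n\times n$ kernels $V_i$ are known, and the $d\times d$ matrices $\Gamma_i\succeq0$ are to be estimated by maximizing
\begin{equation}\label{eq:L}
L=-\tfrac12\ln\det\Omega-\tfrac12(\vect Y)^T\Omega^{-1}\vect Y .
\end{equation}
Restricted maximum likelihood (REML) has this form once the fixed effects are projected out, with $n$ the residual degrees of freedom.

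\citet{ZHZL15} derive a minorization-maximization (MM) algorithm for \eqref{eq:L}. Their Algorithm 4 makes each iteration cheap by diagonalizing both pairs $(V_1,V_2)$ and $(\Gamma_1,\Gamma_2)$. Like EM and scoring, it cannot tell whether it has found the global maximum. Several stationary points can occur even for one trait \citep{GDP12}, although a scan over heritability settles that case. For several traits, global solutions are known in balanced designs \citep{AAO86,CD91}. Probabilistic guarantees exist for linear covariance models with many independent replicates \citep{ZUR17} and for a single Kronecker product, where the problem is geodesically convex \citep{FORW21,HC26}. Neither setting includes \eqref{eq:L}. High-dimensional theory for mixed models has concentrated on moment estimators \citep{FJ19}, and \citet{XJ26} note the lack of a comparable theory for REML.

This paper shows that the double diagonalization of \citet{ZHZL15} exposes a convex problem. The data define a curve $S(s)$ of weighted sample covariance matrices, indexed by heritability. For one trait, REML minimizes $S(s)$. For several traits we seek the matrix of largest determinant lying below the whole curve. Theorem~\ref{thm:main} shows that, under an explicit sample size condition, this program solves the REML problem exactly with high probability. The points of contact with the curve give the fitted canonical traits and their heritabilities. If the true heritabilities are bounded away from 0 and 1 and the effective sample size is of order $n$, then $d$ may be as large as a constant times $n/\ln(e\kappa)$. This range includes likelihoods that are provably multimodal. We also show that the logarithm is needed and that the problem is NP-hard for arbitrary data.

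Several ingredients are borrowed. The canonical form of the likelihood is classical \citep{Meyer85} and also arises in source separation \citep{PC01}. Relaxing a largest determinant to an ellipsoid problem follows \citet{Kha95} and \citet{Nik15}, and our solver is the vertex direction method of optimal design \citep{Fed72,Kha96}. The closest exactness result we know is that of \citet{GBB22}. They relax sums of quadratic forms over orthonormal frames and prove tightness in an unquantified neighborhood of nondegenerate commuting instances. Here the forms make up a continuum, heritabilities may be tied, and the bounds are explicit in the dimension.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$ and $Y$ has rank $d$. We write $\|\cdot\|$ for the Euclidean or spectral norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Except in Section~\ref{sec:singular}, the kernels are positive definite and not proportional.

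\subsection*{Canonical form}

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $V_2^{-1}V_1$, and put $\kappa=\lambda_n/\lambda_1$, $\ell=\ln\kappa$, and $\tau_j=(\lambda_j-\lambda_1)/(\lambda_n-\lambda_1)$. A congruence, which shifts $L$ by a constant, makes $V_2=I$ and $V_1$ diagonal. The rows $y_j$ of $Y$ are then independent with covariances
\[
\Sigma_j=(1-\tau_j)A+\tau_jB,\qquad A=\lambda_1\Gamma_1+\Gamma_2,\quad B=\lambda_n\Gamma_1+\Gamma_2 .
\]
The parameter space is $0\prec A\preceq B\preceq\kappa A$. Choose $\Phi=(\phi_1,\dots,\phi_d)$ with $\Phi^TA\Phi=I$ and $\Phi^TB\Phi=\diag(e^{s_k})$. We call the $s_k\in[0,\ell]$ the \emph{canonical values}. For real $s$ define
\[
v_j(s)=1-\tau_j+\tau_je^s,\qquad g(s)=\prod_jv_j(s)^{1/n},\qquad
S(s)=\frac{g(s)}n\sum_j\frac{y_jy_j^T}{v_j(s)} .
\]
Let $\Psi$ have columns $\psi_k=\phi_k/\sqrt{g(s_k)}$. Since $\Sigma_j^{-1}=\sum_k\psi_k\psi_k^Tg(s_k)/v_j(s_k)$,
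\begin{equation}\label{eq:f}
f:=-\frac2nL=-\ln\det(\Psi\Psi^T)+\sum_{k=1}^d\psi_k^TS(s_k)\psi_k .
\end{equation}
Every nonsingular $\Psi$ and every choice of $s_k\in[0,\ell]$ describes a valid fit. Optimal scaling gives $\psi_k^TS(s_k)\psi_k=1$. Hence
\begin{equation}\label{eq:vol}
\max L=-\frac{nd}2+n\ln\max\Big\{|\det\Psi|:\ \min_{0\le s\le\ell}\psi_k^TS(s)\psi_k\le1\text{ for all }k\Big\}.
\end{equation}
The maximum is attained, also when the $s_k$ are confined to closed subsets.

It is sometimes convenient to index the curve by the variance ratio $x\in[0,\infty]$ given by $e^s=(\lambda_n+x)/(\lambda_1+x)$. The corresponding heritability is $h=1/(1+x)$, and
\begin{equation}\label{eq:Sx}
S(s)=\tilde S(x)=\frac{\tilde g(x)}n\sum_j\frac{y_jy_j^T}{\lambda_j+x},\qquad
\tilde g(x)=\prod_j(\lambda_j+x)^{1/n}.
\end{equation}

\subsection*{Effective sample size}

Put $p_j(s)=\tau_je^s/v_j(s)$ and $q_j=1-p_j$, and let $\bar p$ be the mean of the $p_j$. The function
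\[
r(s)=\sum_j[p_j(s)-\bar p(s)]^2=\frac1{2n}\sum_{i,j}[p_i(s)-p_j(s)]^2\ \le\ \frac n4
\]
is twice the Fisher information about $s$ in one trait of unknown scale. We will often use
\begin{equation}\label{eq:shift}
(\ln v_j)'=p_j,\qquad v_j(s)=v_j(t)\,[q_j(t)+p_j(t)e^{s-t}].
\end{equation}

\begin{lemma}\label{lem:basic}
(a) As $s$ moves to $t$, each difference $p_i-p_j$ keeps its sign and changes by a factor of at most $e^{|s-t|}$. Furthermore, $r(s)\le e^{2|s-t|}r(t)$ and $S(s)\preceq e^{|s-t|}S(t)$.

(b) Let $\cL_{tt'}\subset\mathbb R^n$ be the plane of vectors $u_j=\alpha_j/\sqrt{v_j(t)v_j(t')}$, where $\alpha_j=(1-\tau_j)\alpha_1+\tau_j\alpha_n$ is affine in $\tau_j$. Every $u\in\cL_{tt'}$ satisfies $\|u\|_\infty^2\le2\|u\|^2/\min\{r(t),r(t')\}$.
\end{lemma}
\begin{proof}
The difference $p_i-p_j=e^s(\tau_i-\tau_j)/(v_iv_j)$ has logarithmic derivative $1-p_i-p_j$, and $g/v_j$ has logarithmic derivative $\bar p-p_j$. Both lie in $[-1,1]$. This proves (a).

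For (b), note that for all real $a$ and $b$,
\[
\sum_j(aq_j+bp_j)^2=n[a+(b-a)\bar p]^2+(b-a)^2r\ \ge\ \tfrac12r\max(a^2,b^2).
\]
Let $t\le t'$ and $\tilde\alpha_n=\alpha_ne^{-(t+t')/2}$. The bounds $v_j(t)\le v_j(t')\le e^{t'-t}v_j(t)$ give $|u_j|\ge|\alpha_j|/v_j(t')$ and $|u_j|\ge e^{(t-t')/2}|\alpha_j|/v_j(t)$. Hence $2\|u\|^2\ge r(t')\alpha_1^2$ and $2\|u\|^2\ge r(t)\tilde\alpha_n^2$. Finally, $u_j=\alpha_1\sqrt{q_j(t)q_j(t')}+\tilde\alpha_n\sqrt{p_j(t)p_j(t')}$, so $|u_j|\le\max(|\alpha_1|,|\tilde\alpha_n|)$ by the Cauchy--Schwarz inequality.
\end{proof}

The next bound is standard.

\begin{lemma}\label{lem:moment}
Let $(\xi_j,\xi_j')$ be independent pairs of centered Gaussian vectors in $\mathbb R^d$, each vector having covariance at most $I$. For $N\ge d$ and $u\in\mathbb R^n$, the $L^{2N}$ norm of $\|\sum_ju_j(\xi_j\xi_j'^T-\E\,\xi_j\xi_j'^T)\|$ is at most $C\langle u\rangle$, where $\langle u\rangle=\sqrt N\|u\|+N\|u\|_\infty$.
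\end{lemma}
\begin{proof}
Apply Bernstein's inequality to the bilinear form on two $1/4$-nets of the sphere \citep[Sections 2.8 and 4.4]{Ver18}. The norm exceeds $C(\sqrt x\|u\|+x\|u\|_\infty)$ with probability at most $2\cdot81^de^{-x}$. Now integrate the tail.
\end{proof}

\section{The convex program}

Consider the problem
\begin{equation}\label{eq:P}
\text{maximize }\ \ln\det\Lambda\quad\text{subject to}\quad0\prec\Lambda\preceq S(s)\ \text{ for all }s\in[0,\ell].
\end{equation}
By compactness and strict concavity it has a unique solution $\hat\Lambda$. For any finite list of pairs $(\psi_i,s_i)$ with $M=\sum_i\psi_i\psi_i^T\succ0$,
\begin{multline}\label{eq:gap}
-\ln\det M+\sum_i\psi_i^TS(s_i)\psi_i-(d+\ln\det\Lambda)\\
=\big[\tr(\Lambda M)-d-\ln\det(\Lambda M)\big]+\sum_i\psi_i^T[S(s_i)-\Lambda]\psi_i .
\end{multline}
Both terms on the right are nonnegative when $\Lambda$ is feasible. A fit is a list of length $d$, so \eqref{eq:f} gives
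\[
L\le\bar L:=-\frac n2(d+\ln\det\hat\Lambda).
\]
Taking $\Lambda=(\Psi\Psi^T)^{-1}$ yields a certificate. A fit with $\psi_k^TS(s_k)\psi_k=1$ for all $k$ attains $\bar L$, and is therefore a global maximum, whenever
\begin{equation}\label{eq:cert}
\Psi^TS(s)\Psi\succeq I\quad\text{for all }s\in[0,\ell].
\end{equation}
This test is a one-dimensional scan and applies to the output of any algorithm.

Algorithm~\ref{alg} attacks \eqref{eq:P} directly. It allows lists of any length and compresses the final list to length $d$. Each iteration solves one $d\times d$ eigenvalue problem per grid point.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$Y$, $V_1$, $V_2$, accuracy $\epsilon$}
\Output{Fit $(\tilde\psi_k,\tilde s_k)$, $k=1,\dots,d$}
Choose a grid $\cG\subset[0,\ell]$ containing $0$ and $\ell$, with spacing at most $\epsilon/(2d)$\;
Start the list with the columns of $S(0)^{-1/2}$, each paired with $s=0$\;
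\For{$\lceil2d^2(2+\ell)/\epsilon\rceil$ iterations}{
$M\gets\sum_i\psi_i\psi_i^T$\;
Maximize $\omega=\psi^TM^{-1}\psi$ over $s\in\cG$ and $\psi^TS(s)\psi=1$\;
$\alpha\gets(\omega-1)/(d\omega-1)$\;
Multiply every $\psi_i$ by $\sqrt{1-\alpha}$ and append $(\sqrt{\alpha d}\,\psi,s)$\;
}
$M\gets\sum_i\psi_i\psi_i^T$, \ $M_1\gets\sum_is_i\psi_i\psi_i^T$\;
Solve $M_1a_k=\tilde s_kMa_k$ with $M$-orthonormal $a_k$, and set $\tilde\psi_k\gets S(\tilde s_k)^{-1}a_k$\;
\caption{Convex fitting of model \eqref{eq:L}.}\label{alg}
\end{algorithm}

\begin{proposition}\label{prop:alg}
For every $Y$ of rank $d$, the final list of Algorithm~\ref{alg} makes the gap \eqref{eq:gap} at $\Lambda=\hat\Lambda$ at most $\epsilon$. Moreover, $\bar L-nd/2\le\max L\le\bar L$.
\end{proposition}
\begin{proof}
The updates preserve $\sum_i\psi_i^TS(s_i)\psi_i=d$, so the gap is $-\ln\det(\Lambda M)$. Let $\Lambda_\cG$ solve \eqref{eq:P} on the grid, and let $\gamma$ be its gap. Since $S(0)/\kappa$ is feasible, initially $\gamma\le d\ell$. Since $M^{-1}/\omega$ is feasible on the grid, $0\le\gamma\le d\ln\omega$. One iteration raises $\ln\det M$ by
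\[
\ln\omega-(d-1)\ln\Big(1+\frac{\omega-1}{(d-1)\omega}\Big)\ \ge\ \ln\omega-1+\frac1\omega\ \ge\ \frac{\gamma^2}{d^2(2+\ell)},
\]
where we used $x-1+e^{-x}\ge x^2/(2+x)$ for $x\ge0$. Thus $1/\gamma$ grows by at least $1/[d^2(2+\ell)]$ per iteration, and at the end $\gamma\le\epsilon/2$. By Lemma~\ref{lem:basic}(a), $e^{-\epsilon/(2d)}\Lambda_\cG$ is feasible in \eqref{eq:P}. This proves the first claim.

The second uses the rounding of \citet{Nik15}. Draw $d$ pairs independently from the list with probabilities $\psi_i^TS(s_i)\psi_i/d$, and rescale each so that $\psi^TS(s)\psi=1$. The draws have second moment $M/d$, so their expected squared determinant is $d!\,d^{-d}\det M\ge e^{-d}\det M$. Now apply \eqref{eq:vol} and let $\epsilon\to0$.
\end{proof}

\section{Exactness of the convex program}\label{sec:exact}

Suppose now that $Y$ follows the model, and mark true parameters with a star. Let $s_-$ and $s_+$ be the smallest and largest true canonical values, and put
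\[
w=s_+-s_-,\qquad R=\min_{s_-\le s\le s_+}r(s).
\]
We impose a single condition, in which $N$ sets the confidence level.

\begin{assumption}\label{ass}
For some $N\ge d+\ln(1+w)$ and a sufficiently large absolute constant $C_0$,
\[
R\ \ge\ C_0\big[d\ln\kappa+N(1+w)^2\min\{e^{2w},\,n/R\}\big].
\]
\end{assumption}

The canonical value is a 1-Lipschitz function of $\ln x$. If the true canonical heritabilities lie in $[\delta,1-\delta]$, it follows that $w\le2\ln(1/\delta)$ for all kernels. Assumption~\ref{ass} then reduces to $R\gtrsim d\ln(e\kappa)$, with a constant depending on $\delta$, and $N$ can be taken of any order between $d$ and $R$. The $p_j$ are the numbers $\lambda_j/(\lambda_j+x)$ rescaled to span $[0,1]$. Thus in this case $R$ is of order $n$ if, for example, fixed fractions of the $\lambda_j$ lie below $1/2$ and above $1$. For unrestricted heritabilities, $R^2\ge Cn\,[d+\ln(1+\ell)](1+\ell)^2$ suffices.

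Three lemmas lead to Theorem~\ref{thm:main}. They concern a \emph{pilot fit} $(\Phi,s_1,\dots,s_d)$ that maximizes $L$ subject to
\[
s_k\in[a,b]:=[s_--1,\,s_++1]\cap[0,\ell].
\]
The pilot fit is only a device of the proof. We show that it is accurate and then that it passes the test \eqref{eq:cert}.

\subsection*{Stationarity and blocking}

Put $z_j=\Phi^Ty_j$ and $D_j=\diag(v_j(s_k))$. For $\alpha_j$ affine in $\tau_j$, define the score
\[
G(\alpha)=\sum_j\alpha_jD_j^{-1}(z_jz_j^T-D_j)D_j^{-1}.
\]
The derivative of $2L$ in the direction $\Sigma_j\mapsto\Sigma_j+\alpha_j\Phi^{-T}H\Phi^{-1}$ is $\tr[G(\alpha)H]$. The pilot model consists of $\Sigma_j=v_j(a)\Gamma_a+v_j(b)\Gamma_b$ with $\Gamma_a,\Gamma_b\succeq0$. Its Karush--Kuhn--Tucker conditions say that $G(v(a))$ and $G(v(b))$ are negative semidefinite and annihilate $\Phi^T\Gamma_a\Phi$ and $\Phi^T\Gamma_b\Phi$, respectively. These two matrices are positive multiples of $\diag(e^b-e^{s_k})$ and $\diag(e^{s_k}-e^a)$. By linearity,
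\begin{equation}\label{eq:kkt}
G(\alpha)=-(\alpha_n-e^a\alpha_1)Z_a-(e^b\alpha_1-\alpha_n)Z_b,
\end{equation}
where $Z_a\succeq0$ is supported on $\{k:s_k=a\}$ and $Z_b\succeq0$ on $\{k:s_k=b\}$.

Partition $[a,b]$ into at most $C(1+w)$ cells of length at most $1/10$. For a cell with center $t$, let $K$ be the set of $k$ with $s_k$ in the cell, and put
\[
A_t=A^*+e^{-t}B^*,\quad\xi_j=\frac{A_t^{-1/2}y_j}{\sqrt{v_j(t)}},\quad m=\|A_t^{1/2}\Phi_K\|,\quad T_j=\diag_{k\in K}\frac{v_j(t)}{v_j(s_k)} .
\]
The covariance of $\xi_j$ is at most $I$, because $\Sigma_j^*/v_j(t)=q_j(t)A^*+p_j(t)e^{-t}B^*$. By \eqref{eq:shift},
\begin{equation}\label{eq:series}
T_j=\sum_{i\ge0}p_j(t)^i\,[\diag_{k\in K}(1-e^{s_k-t})]^i,\qquad|1-e^{s_k-t}|\le\tfrac1{10}.
\end{equation}
Primes refer to a second cell, possibly the same one. For each pair of cells define
\begin{gather*}
\Xi_j=\frac{(z_jz_j^T-D_j)_{KK'}}{\sqrt{v_j(t)v_j(t')}},\qquad
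\Delta_j=\frac{(\Phi^T\Sigma_j^*\Phi-D_j)_{KK'}}{\sqrt{v_j(t)v_j(t')}},\\
\cN(u)=\sum_{i,i'\ge0}10^{-i-i'}\Big\|\sum_ju_jp_j(t)^ip_j(t')^{i'}(\xi_j\xi_j'^T-\E\,\xi_j\xi_j'^T)\Big\| .
\end{gather*}
Let $|\Delta|$ be the maximum of $\|\sum_ju_j\Delta_j\|$ over unit vectors $u\in\mathbb R^n$. Each entry of $\Delta_j$, as a function of $j$, lies in $\cL_{tt'}$, so the maximum is attained in that plane. Expanding by \eqref{eq:series} and using $(10/9)^2-1<1/4$ gives
\begin{equation}\label{eq:two}
\Big\|\sum_ju_j(T_j\Delta_jT_j'-\Delta_j)\Big\|\le\tfrac14\|u\|\,|\Delta|,\qquad
\Big\|\sum_ju_jT_j(\Xi_j-\Delta_j)T_j'\Big\|\le mm'\cN(u).
\end{equation}
Both bounds remain valid if $T_j$ or $T_j'$ is replaced by $I$.

The seminorm $\cN(u)$ does not involve the pilot fit. By Lemma~\ref{lem:moment} and Minkowski's inequality, its $L^{2N}$ norm is at most $C\langle u\rangle$. Any random variable exceeds $C_1$ times its $L^{2N}$ norm with probability at most $C_1^{-2N}$. Below we apply this \emph{moment bound} to at most $C(1+w)^3\le Ce^{3N}$ variables. For a suitable absolute $C_1$, all these applications hold outside an event of probability $e^{-N}/2$. We exclude that event from now on. Assumption~\ref{ass} is in force, so in particular $N\le R/C_0$.

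\subsection*{Verification of the certificate}

\begin{lemma}\label{lem:pilot}
For all cells, $m\le C$ and $|\Delta|\le C\sqrt N$. The pilot covariance $\hat\Omega$ satisfies
\begin{equation}\label{eq:acc}
(1-\varepsilon)\hat\Omega\preceq\Omega^*\preceq(1+\varepsilon)\hat\Omega,\qquad\varepsilon=C(1+w)\sqrt{N/R}.
\end{equation}
Every $s_k$ lies within $1/2$ of $[s_-,s_+]$. Hence $Z_a=0$ unless $a=0$, and $Z_b=0$ unless $b=\ell$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}, $\|u\|_\infty\le C\|u\|/\sqrt R$ on $\cL_{tt'}$. The moment bound for an orthonormal basis of this plane gives $\cN(u)\le C\sqrt N\|u\|$ throughout it. If $u\in\cL_{tt'}$ corresponds to $\alpha$, then
\begin{equation}\label{eq:block}
G(\alpha)_{KK'}=\sum_ju_jT_j\Xi_jT_j' .
\end{equation}

We first bound $Z_a$. The set $O=\{k:s_k=a\}$ belongs to one cell, and on $O$ the matrix $T_j$ is a scalar $\vartheta_j\in[10/11,10/9]$. Regard $\chi(u)=\alpha_n-e^a\alpha_1$ as a linear functional on $\cL_{tt}$, and represent it as $\chi(u)=\sum_j\vartheta_j^2u_j^\circ u_j$ with $u^\circ\in\cL_{tt}$. Applied entrywise, it gives
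\[
\sum_j\vartheta_j^2u_j^\circ(\Delta_j)_{OO}=\Phi_O^T(B^*-e^aA^*)\Phi_O\succeq0 .
\]
Equations \eqref{eq:kkt}, \eqref{eq:two}, and \eqref{eq:block} at $u^\circ$ therefore imply $0\preceq\chi(u^\circ)Z_a\preceq Cm^2\sqrt N\|u^\circ\|I$. Since $\chi(u^\circ)\ge c\|u^\circ\|^2$ and $|\chi(u)|\le C\|u^\circ\|\|u\|$, we obtain $\|\chi(u)Z_a\|\le Cm^2\sqrt N\|u\|$. The same argument applies to $Z_b$, because $e^bA^*-B^*\succeq0$.

The blocks of $G(\alpha)$ between distinct cells vanish. Thus every block \eqref{eq:block} has norm at most $Cmm'\sqrt N\|u\|$, and \eqref{eq:two} yields $|\Delta|\le Cmm'\sqrt N$. Expanding $\Delta_j$ in an orthonormal basis of $\cL_{tt'}$ then gives $\|\Delta_j\|\le Cmm'\sqrt{N/R}$ for all $j$. In a diagonal block,
\[
\Phi_K^TA_t\Phi_K=I+\diag_{k\in K}(e^{s_k-t})+\Delta_1+\Delta_n .
\]
Hence $m^2\le3+Cm^2\sqrt{N/R}$, and $m^2\le6$ for large $C_0$.

The norm of a block matrix is at most the number of block rows times the largest block norm. It follows that $\|D_j^{-1/2}\Phi^T\Sigma_j^*\Phi D_j^{-1/2}-I\|\le\varepsilon$, which is \eqref{eq:acc}. The cases $j=1$ and $j=n$ place $e^{s_k}$ within a factor $(1+\varepsilon)/(1-\varepsilon)$ of $\phi_k^TB^*\phi_k/\phi_k^TA^*\phi_k\in[e^{s_-},e^{s_+}]$. Since $\varepsilon\le C/\sqrt{C_0}$, the remaining claims follow.
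\end{proof}

Accuracy alone does not give \eqref{eq:cert}, which has no slack at $s=s_k$. The next proof uses the score equations to make the noise vanish there to the same order as the signal.

\begin{lemma}\label{lem:near}
For every $s\in[s_--2,\,s_++2]\cap[0,\ell]$, the pilot fit satisfies
\begin{equation}\label{eq:growth}
\Psi^TS(s)\Psi-I\ \succeq\ \frac{cR}n\,\diag\big(\min\{1,(s-s_k)^2\}\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $\nu_k=\max(1,e^{s_k-s})$, $\theta_k=1-e^{-|s_k-s|}$, and $\rho_{jk}=v_j(s_k)/[\nu_kv_j(s)]$. By \eqref{eq:shift}, $\rho_{jk}$ equals $1-\theta_kq_j(s)$ if $s_k\ge s$ and $1-\theta_kp_j(s)$ otherwise. Let $g_k\le1$ be the geometric mean of $\rho_{jk}$ over $j$. Then
\begin{equation}\label{eq:split}
n[\Psi^TS(s)\Psi-I]=\diag(g_k^{-1/2})\,[\diag(\mu_k)+U]\,\diag(g_k^{-1/2}),
\end{equation}
where
\[
\mu_k=\sum_j\rho_{jk}-ng_k,\qquad U_{kl}=\sum_j\frac{(z_jz_j^T-D_j)_{kl}}{\sqrt{\nu_k\nu_l}\,v_j(s)} .
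\]
The mean of $\sqrt{\rho_{jk}}$ is at least $\sqrt{g_k}$, so $\mu_k/n$ is at least the variance of $\sqrt{\rho_{jk}}$ over $j$. As $\rho_{jk}\le1$, this is at least a quarter of the variance of $\rho_{jk}$. Thus
\begin{equation}\label{eq:mu}
\mu_k\ge\theta_k^2\,r(s)/4 .
\end{equation}

To handle $U$, suppress $j$ and observe that for any constants $\beta_k$,
\[
\frac1{v(s)}=\frac{(1-\beta_k/\rho_k)(1-\beta_l/\rho_l)}{v(s)}
+\frac{\nu_k\beta_kv(s_l)+\nu_l\beta_lv(s_k)-\nu_k\beta_k\nu_l\beta_lv(s)}{v(s_k)v(s_l)} .
\]
The last numerator is affine in $\tau_j$. By \eqref{eq:kkt}, the last fraction contributes to $U$ the matrix
\[
\diag(\sqrt{\nu_k}\beta_k)\,[(e^s-e^a)Z_a+(e^b-e^s)Z_b]\,\diag(\sqrt{\nu_k}\beta_k),
\]
which is positive semidefinite by Lemma~\ref{lem:pilot}. Therefore $U\succeq U^\circ$, where
\[
U^\circ_{KK'}=\sum_jF_j\Xi_jF_j',\qquad
F_j=\diag_{k\in K}\Big[\Big(1-\frac{\beta_k}{\rho_{jk}}\Big)\sqrt{\frac{v_j(t)}{\nu_kv_j(s)}}\Big].
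\]

Cover the range of $s$ by at most $C(1+w)$ unit intervals centered in that range, and fix one with center $s_0$. On it $r(s)\asymp r(s_0)\ge cR$. For each cell, $\nu=\max(1,e^{t-s_0})$ is within a constant factor of all $\nu_k$, $k\in K$. In each cell we make one of two choices.
\begin{enumerate}
\item[(i)] Let $\beta_k$ be the mean of $\rho_{jk}$ over $j$. Then $F_j=f_j\diag(\pm\theta_k\sqrt{\nu_k/\nu})\,T_j$ with the scalar
$f_j=[p_j(s)-\bar p(s)]\sqrt{\nu v_j(s)/v_j(t)}$.
The square root in $f_j$ is at most $Ce^{|s-t|/2}$.
\item[(ii)] If $|t-s_0|>2$, we may let $\beta_k=0$. Then $F_j=f_j\diag(\sqrt{\nu/\nu_k})$ with $f_j=\sqrt{v_j(t)/[\nu v_j(s)]}\le C$. Here $\theta_k\ge1/2$.
\end{enumerate}
In both cases the diagonal factor that is free of $j$ has entries $O(\theta_k)$. Set $\Theta=\diag(\theta_k)$ and $u_j(s)=f_jf_j'$. By \eqref{eq:two} and Lemma~\ref{lem:pilot}, we can write $U^\circ=\Theta W\Theta$ with
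\[
\|W_{KK'}\|\le C\big[\sqrt N\|u(s)\|+\cN(u(s))\big].
\]

Let a dot denote differentiation in $s$. The vector $(p_j-\bar p)_j$ and its derivative both have Euclidean norm at most $\sqrt{r(s)}$ and entries bounded by 1. For the derivative this holds because $\dot p_j=p_j(1-p_j)$ is a 1-Lipschitz function of $p_j$. If we use (i) in all cells, then $u$ and $\dot u$ have norms at most $Ce^w\sqrt{r(s_0)}$ and entries at most $Ce^w$. If we use (ii) wherever it is allowed, their entries are at most $C$. The better of these two deterministic rules gives
\[
\langle u(s)\rangle+\langle\dot u(s)\rangle\le C\sqrt N\min\{e^w\sqrt{r(s_0)},\sqrt n\}.
\]
Apply the moment bound to $\cN(u(s_0))+\int\cN(\dot u(s))\,ds$, which dominates $\cN(u(s))$ on the unit interval. Combining the blocks, we find
\[
\frac{\|W\|}{r(s)}\le C(1+w)\sqrt{\frac NR}\,\min\{e^w,\sqrt{n/R}\}\le\frac18 .
\]
With \eqref{eq:mu} this gives $\diag(\mu_k)+U\succeq r(s)\Theta^2/8$. Equation \eqref{eq:split} completes the proof.
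\end{proof}

Farther from the truth a few rows can dominate $S(s)$, and two-sided concentration fails. A lower tail bound is enough.

\begin{lemma}\label{lem:far}
Outside a further event of probability $e^{-N}/2$, we have $S(s)\succeq S(s_++1)$ for $s_++2\le s\le\ell$, and $S(s)\succeq S(s_--1)$ for $0\le s\le s_--2$.
\end{lemma}
\begin{proof}
The substitution $\tau_j\mapsto1-\tau_j$, $s\mapsto-s$, $A\leftrightarrow B$ preserves $S$ and $r$, so it suffices to treat the first range. We may assume it is nonempty, so that $\ell\ge2$, and choose coordinates with $A^*=I$. Put $t=s_++1$. For a unit vector $u\in\mathbb R^d$,
\[
Q(u,s):=\frac n{g(t)}u^T[S(s)-S(t)]u=\sum_j(\omega_j-1)\sigma_j\zeta_j^2,
\]
where the $\zeta_j$ are independent standard normal variables and
\[
\ln\omega_j=-\int_t^s[p_j(x)-\bar p(x)]\,dx,\qquad\sigma_j=1-(1-e^{-t}u^TB^*u)\,p_j(t)\in(0,1].
\]
Since $e^{-t}u^TB^*u\le e^{-1}$, Lemma~\ref{lem:basic}(a) gives
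\[
\sum_j\sigma_j\ln\omega_j\ \ge\ (1-e^{-1})\int_t^se^{t-x}r(t)\,dx\ \ge\ r(t)/3 .
\]
By concavity of the logarithm,
\[
\E\,e^{-Q/2}=\prod_j[1+\sigma_j(\omega_j-1)]^{-1/2}\le\prod_j\omega_j^{-\sigma_j/2}\le e^{-r(t)/6}.
\]
Hence $\Pr[Q(u,s)\le r(t)/6]\le e^{-r(t)/12}$.

It remains to make this uniform. We have $\partial_sQ=[g(s)/g(t)]\,u^TH(s)u$, where $g(s)/g(t)\le\kappa$ and
\[
H(s)=-\sum_j[p_j(s)-\bar p(s)]\frac{y_jy_j^T}{v_j(s)},\qquad\E H(s)=r(s)(I-e^{-s}B^*).
\]
The vectors $y_j/\sqrt{v_j(s)}$ have covariance at most $I$, and $r(s)\le\kappa^2r(t)$. Lemma~\ref{lem:moment}, Minkowski's inequality, and the moment bound give $(\int_t^\ell\|H(s)\|^2ds)^{1/2}\le C\kappa^3r(t)$. Consequently
\[
|Q(u,s)-Q(u',s')|\le C\kappa^5r(t)\big(\|u-u'\|+|s-s'|^{1/2}\big).
\]
There is thus a fixed net of at most $\kappa^{Cd}$ pairs such that $Q>r(t)/6$ on the net implies $Q\ge0$ everywhere. By Assumption~\ref{ass}, the union bound $\kappa^{Cd}e^{-cR}$ is at most $e^{-N}/4$.
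\end{proof}

\begin{theorem}\label{thm:main}
Let $Y$ follow the model with positive definite, nonproportional kernels, and let Assumption~\ref{ass} hold. With probability at least $1-e^{-N}$, the following statements hold.
\begin{enumerate}
\item[(a)] The convex program is exact: $\max L=\bar L$.
\item[(b)] The global maximizer $(\hat\Gamma_1,\hat\Gamma_2)$ is unique. It satisfies $(\Psi\Psi^T)^{-1}=\hat\Lambda$ and obeys \eqref{eq:growth} for all $s\in[0,\ell]$.
\item[(c)] Its covariance $\hat\Omega$ satisfies the error bound \eqref{eq:acc}.
\end{enumerate}
\end{theorem}
\begin{proof}
The points $s_++1$ and $s_--1$ are at distance at least $1/2$ from every $s_k$. Lemma~\ref{lem:far} therefore extends \eqref{eq:growth} to $[0,\ell]$, with a smaller $c$. The pilot fit is optimally scaled, so it passes the test \eqref{eq:cert} and attains $\bar L$.

Let $(\Psi',s_1',\dots,s_d')$ be any global maximizer. Both terms on the right of \eqref{eq:gap} vanish at $\hat\Lambda$. The first forces $\Psi^{-1}\Psi'$ to be orthogonal. The second, with \eqref{eq:growth}, forces its $(k,l)$ entry to vanish unless $s_k=s_l'$. The two fits therefore have the same matrices $\Sigma_j^{-1}$ and the same $\Gamma_i$. Part (c) is Lemma~\ref{lem:pilot}.
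\end{proof}

The growth bound also shows that the last step of Algorithm~\ref{alg} loses little.

\begin{proposition}\label{prop:round}
Let $\delta=(1+\ell)\sqrt{n\epsilon}$ and suppose $d^2\sqrt\delta\le c$. On the event of Theorem~\ref{thm:main}, the fit returned by Algorithm~\ref{alg} has $L\ge\max L-Cnd^2\sqrt\delta$. Thus accuracy $\eta$ in the log-likelihood takes a number of arithmetic operations and eigenvalue decompositions polynomial in $n$, $\ln\kappa$, and $1/\eta$.
\end{proposition}
\begin{proof}
The algorithm is equivariant, so we may choose coordinates in which the maximizer has $\Psi=I=\hat\Lambda$. Let $H$ be the diagonal matrix of its canonical values. Proposition~\ref{prop:alg}, \eqref{eq:gap}, and \eqref{eq:growth} show that the final list satisfies
\[
\|M-I\|_F\le C\sqrt\epsilon,\qquad\sum_i\|(H-s_iI)\psi_i\|^2\le C\delta^2 .
\]
By the Cauchy--Schwarz inequality $\|M_1-HM\|\le C\delta$, and so $\|(H-\tilde s_kI)a_k\|\le C\delta$.

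Let $b_k$ be the projection of $a_k$ onto the coordinates $l$ with $|H_{ll}-\tilde s_k|\le\sqrt\delta$. Then $\|a_k-b_k\|^2\le C\delta$. Write $S=S(\tilde s_k)\succeq I$. By Lemma~\ref{lem:basic}(a), the diagonal entries of $S-I$ on these coordinates are at most $C\sqrt\delta$. Since $a_k^TS^{-1}a_k\ge2a_k^Tb_k-b_k^TSb_k$,
\[
a_k^T(I-S^{-1})a_k\le\|a_k-b_k\|^2+b_k^T(S-I)b_k\le Cd\sqrt\delta .
\]
The left side dominates both $\|\tilde\psi_k-a_k\|^2$ and $\tilde\psi_k^T(S-I)\tilde\psi_k$. Because $\sum_ka_ka_k^T=M^{-1}$, it follows that $\|\sum_k\tilde\psi_k\tilde\psi_k^T-I\|_F^2\le Cd^2\sqrt\delta$. For the output fit, both terms on the right of \eqref{eq:gap} are therefore at most $Cd^2\sqrt\delta$.
\end{proof}

\section{The convex program versus local ascent}

One might suspect that Theorem~\ref{thm:main} holds only when the likelihood is unimodal. In fact, one small kinship eigenvalue creates a spurious maximum. With two or more traits, some combination of them vanishes in the corresponding row and can be fitted with heritability one.

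\begin{proposition}\label{prop:spurious}
Fix $d\ge2$ and let $V_2=I$ and $\Gamma_1^*=\Gamma_2^*=I$. Let $\lambda_1=n^{-3}$, and divide the other eigenvalues as evenly as possible between $1/2$ and $2$. With probability tending to one, the conclusions of Theorem~\ref{thm:main} hold and $L$ has a local maximum whose value is at most $\max L-cn$.
\end{proposition}
\begin{proof}
Here $w=0$, $R\asymp n$, and $\ln\kappa=O(\ln n)$, so the theorem applies with $N\asymp n$. We use the index $x$ of \eqref{eq:Sx} and let $C$ depend on $d$. For $j\ge2$, the weights $\tilde g(x)/(\lambda_j+x)$ are bounded above and below uniformly in $x$. With probability tending to one, $cI\preceq n^{-1}\sum_{j\ge2}y_jy_j^T\preceq CI$ and $1/\ln n\le\|y_1\|\le\ln n$.

Minimize $f$ over the fits having some $x_k=0$, and take any canonical representation of a minimizer. Stationarity in $\Psi$ says that $\tilde S(x_k)\psi_k$ is the $k$th column of $\Psi^{-T}$. In particular $\psi_k^T\tilde S(x_k)\psi_k=1$ and $\|\psi_k\|\le C$. Comparison with an orthonormal fit having $\psi_1\perp y_1$, $x_1=0$, and all other $x_k=\infty$ gives $f\le C$. Hence $|\det\Psi|\ge1/C$ and $\|\Psi^{-1}\|\le C$. If $x_k=0$, the bound $\|\tilde S(0)\psi_k\|\le C$ now forces $|y_1^T\psi_k|\le Cn\lambda_1\ln n$. Therefore, for large $n$,
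\[
\frac{d}{dx}\psi_k^T\tilde S(x)\psi_k\Big|_{x=0}
=\frac1n\sum_j\frac1{\lambda_j}-\frac{\tilde g(0)}n\sum_j\frac{(y_j^T\psi_k)^2}{\lambda_j^2}
\ \ge\ n^2-Cn\ln^2n>0 .
\]

Suppose a sequence of strictly better fits converged to this minimizer. Along a subsequence their representations converge to one of its representations, so some $x_k\to0$. By the last display, setting that $x_k$ to zero eventually does not increase $f$. This contradicts minimality, so the fit is a local maximum of $L$.

Finally, $x=0$ corresponds to $s=\ell$, and $\ell-s_+\to\infty$. By \eqref{eq:growth}, $\tilde S(0)\succeq(1+c)\hat\Lambda$. The gap \eqref{eq:gap} of this fit is therefore at least $c/(1+c)$.
\end{proof}

\section{Extensions and limits}

\subsection{Singular kernels}\label{sec:singular}

Sire models, repeated records, and identical twins make $V_1$ singular. Let $V_2\succ0$, let $V_1\ne0$ have nullity $n_0\ge1$, and let $\lambda_+$ be the smallest positive $\lambda_j$. The definitions of Section~\ref{sec:prelim} still apply, with $\ell=\infty$. If $n_0<d$, some combination of traits vanishes on all the null rows and $L$ is unbounded. The remaining case reduces to the one already treated.

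\begin{proposition}
Suppose $n_0\ge d$ and $\Gamma_1^*\preceq\gamma\Gamma_2^*$. Put $x_0=[4n^7(\gamma+1/\lambda_+)]^{-1}$. With probability at least $1-C/n$, replacing $V_1$ by $V_1+x_0V_2$ changes neither the maximizing covariances $\Omega$ nor the program \eqref{eq:P}. The new model contains $\Omega^*$, has the same $w$ and $R$, and has $\kappa=1+\lambda_n/x_0$.
\end{proposition}
\begin{proof}
The replacement restricts the variance ratios to $x\ge x_0$. It leaves the $\tau_j$ unchanged, and it retains the truth because $x_0\gamma\le1$. Take $\Gamma_2^*=I$, and let $P_0=\sum_{\lambda_j=0}y_jy_j^T$ and $P_+=\sum_{\lambda_j>0}y_jy_j^T/\lambda_j$. For $x\le\lambda_+$, the mean $\beta$ of the numbers $x/(\lambda_j+x)$ is at most $1-1/(2n)$. Hence
\[
-\frac{nx}{\tilde g(x)}\tilde S'(x)=\sum_j\Big(\frac x{\lambda_j+x}-\beta\Big)\frac{y_jy_j^T}{\lambda_j+x}\ \succeq\ \frac{P_0}{2nx}-P_+ .
\]
The smallest singular value of a $d\times d$ standard Gaussian matrix is below $\delta/\sqrt d$ with probability at most $C\delta$ \citep{SST06}. Thus $P_0\succeq n^{-3}I$ with probability at least $1-C/n$. Markov's inequality gives $\tr P_+\le n^3(\gamma+1/\lambda_+)$ with probability at least $1-1/n$. On these events $\tilde S(x)\succ\tilde S(x_0)$ for all $x<x_0$. Such ratios are then never optimal in \eqref{eq:f} and are redundant in \eqref{eq:P}.
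\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:round} therefore carry over, with the extra failure probability $C/n$. If $\gamma$, $\lambda_n$, and $1/\lambda_+$ are polynomial in $n$, then $\ln\kappa=O(\ln n)$.

\subsection{Sharpness of the sample size}

For bounded $w$, neither the error rate nor the term $d\ln\kappa$ in Theorem~\ref{thm:main} can be improved in general. We measure error by the smallest $\varepsilon$ for which the two inequalities in \eqref{eq:acc} hold.

\begin{proposition}
(a) Let $[t,t+1]\subset[0,\ell]$. Every estimator has error at least $c\min\{1,\sqrt{d/r(t)}\}$ with probability at least $c$ under some parameter whose canonical values lie in $[t,t+1]$.

(b) Let $d\le n/2$, $V_2=I$, and $\Gamma_1^*=\Gamma_2^*=I$. Let $\lfloor d/2\rfloor$ eigenvalues equal $2/\kappa$, and divide the rest as evenly as possible between $1/2$ and $2$. Then $w=0$ and $R\asymp n$. If $d\ln\kappa\ge Cn$, then with probability at least $1-e^{-n}$ no global maximizer satisfies $\hat\Omega\succeq\Omega^*/2$.
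\end{proposition}
\begin{proof}
(a) For unit vectors $u$ and $0<\delta\le1/2$, let $\Sigma_j=v_j(t)\{I+\delta[p_j(t)-\bar p(t)]uu^T\}$. These matrices are affine in $\tau_j$ and have canonical values in $[t,t+\ln2]$. Their Kullback--Leibler divergence from the case $\delta=0$ is at most $\delta^2r(t)/2$. There are at least $e^{cd}$ projectors $uu^T$ at mutual distance at least $1/2$. Since $p_1=0$ and $p_n=1$, no estimate is within error $c\delta$ of two of the resulting covariances. Take $\delta=c\min\{1,\sqrt{d/r(t)}\}$ and apply Fano's inequality, or the two-point bound when $d$ is bounded.

(b) With the stated probability $\|Y\|^2\le Cn$. Choose an orthonormal basis in which at least $d/2$ vectors are orthogonal to the first $\lfloor d/2\rfloor$ rows. Fit these combinations of traits independently with covariance $V_1$, and the others with covariance $I$. This fit has $f\le Cd-d^2\ln(\kappa/2)/(6n)$. In contrast, $\Omega\succeq\Omega^*/2$ implies $f\ge-d\ln2$.
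\end{proof}

\subsection{Arbitrary data}

Without the statistical model, the order $nd$ in Proposition~\ref{prop:alg} is the best that a polynomial time algorithm can achieve, unless P equals NP. The proof plants many valleys in the curve $\tilde S(x)$.

\begin{lemma}\label{lem:valleys}
For integers $G,Q\ge2$ there are explicit positive numbers $\theta_i$ and $c_i$, $1\le i\le G$, with logarithms of size $O(G^2\ln(GQ))$, such that the functions $b_i(x)=c_i(x+\theta_i)^{-1}\prod_l(x+\theta_l)^{1/G}$ have the following properties. First, $\sum_ib_i\ge(1+1/Q)^{-1}$ on $[0,\infty]$. Second, for each $i<G$ there is a point $x_i$ at which $b_i+b_{i+1}\le1+1/Q$ and every other $b_l\le2/Q$.
\end{lemma}
\begin{proof}
Set $\theta_1=1$ and, with $\alpha=i/G$, define recursively
\[
x_i=\theta_i(Q/\alpha)^{1/(1-\alpha)},\qquad\theta_{i+1}=x_i[Q/(1-\alpha)]^{1/\alpha}.
\]
Obtain $\bar b_i$ from $b_i$ by replacing every $x+\theta_l$ with $\max(x,\theta_l)$, and choose $c_i$ so that $\bar b_i(\theta_i)=Q$. On $[\theta_i,\theta_{i+1}]$,
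\[
\bar b_i=Q(\theta_i/x)^{1-\alpha}=\alpha(x/x_i)^{\alpha-1},\qquad
\bar b_{i+1}=Q(x/\theta_{i+1})^\alpha=(1-\alpha)(x/x_i)^\alpha .
\]
By the arithmetic-geometric mean inequality their sum is at least 1, with equality at $x_i$. On the same interval $b_i\ge\bar b_i/(1+\theta_i/x)\ge\bar b_i/(1+\bar b_i/Q)$, and the same final bound holds for $b_{i+1}$. The function $z/(1+z/Q)$ is increasing and subadditive, so the first property holds on $[\theta_1,\theta_G]$. Outside this interval, $b_1$ or $b_G$ is at least $Q/2$.

The point $x_i$ differs from every $\theta_l$ by a factor of at least $Q$, so $b_l(x_i)\le(1+1/Q)\bar b_l(x_i)$. The ratio $\bar b_l/\bar b_{l+1}$ is constant on $[\theta_{l+1},\infty)$, where it is at most $1/Q$. It is also constant on $[0,\theta_l]$, where it is at least $Q$. The second property follows.
\end{proof}

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that approximating $\max L$ within $cnd$ is NP-hard, given rational $Y$ of rank $d$, rational diagonal $V_1\succ0$, and $V_2=I$.
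\end{theorem}
\begin{proof}
\citet[Theorem 6]{DEFM15} prove that, for an absolute constant $\beta>1$, it is NP-hard to approximate within a factor $\beta^d$ the largest absolute $d\times d$ subdeterminant $D$ of a 0--1 matrix with $d$ rows and rank $d$. Let $a_1,\dots,a_m$ be its nonzero columns, and let $\cP$ be the convex hull of the $\pm a_i$. By multilinearity, $D$ is also the largest determinant with columns in $\cP$. A nonsingular 0--1 matrix has an inverse of norm at most $d^{d-1}$, so $\cP$ contains the ball of radius $d^{-d}$.

Fix a small rational $\delta>0$, put $G=2m$, and define
\[
B_{2i-1}=B_{2i}=\frac{a_ia_i^T}{\|a_i\|^4}+\frac{d^{2d}}{\delta^2}\Big(I-\frac{a_ia_i^T}{\|a_i\|^2}\Big).
\]
Then $a_i^TB_{2i}a_i=1$, and $\psi^TB_l\psi\le1$ implies $\psi\in(1+\delta)\cP$. Apply Lemma~\ref{lem:valleys} with $Q=\lceil2G\max_{i,l}a_i^TB_la_i/\delta\rceil$. Each $B_l$ is a sum of $d+1$ rational outer products. Multiply their vectors by $\sqrt{nc_l}$, where $n=G(d+1)$, and use them as rows of $Y$ with $\lambda_j=\theta_l$. Then $\tilde S(x)=\sum_lb_l(x)B_l$.

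By the lemma, $a_i^T\tilde S(x_{2i-1})a_i\le1+2\delta$, while $\psi^T\tilde S(x)\psi\le1$ implies $\psi\in(1+\delta)^2\cP$. Rounding $\theta_l$ and $\sqrt{nc_l}$ to rationals within a factor $1+\delta$ takes polynomial time and changes each $b_l$ by a factor of at most $(1+\delta)^4$. Equation \eqref{eq:vol} now gives
\[
|\max L+nd/2-n\ln D|\le C\delta nd .
\]
Choosing $\delta$ and $c$ small relative to $\ln\beta$ completes the reduction.
\end{proof}

\section{Discussion}

The multi-trait likelihood with two variance components is a largest determinant problem. That problem is hard in general and can be multimodal under the model. Under Assumption~\ref{ass}, however, its ellipsoid relaxation is exact with high probability. A natural way to use this is to run a fast local method, such as the MM algorithm of \citet{ZHZL15}, and then check \eqref{eq:cert}. A fit that passes is globally optimal whether or not the model is correct. If it fails, Algorithm~\ref{alg} is available.

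We have not optimized constants or studied numerical performance, and we do not claim that the dependence on $w$ is sharp. With three or more variance components, neither the kernels nor the $\Gamma_i$ can generally be diagonalized together, and \eqref{eq:f} is lost. Whether those models, or models with missing responses, have an exact convex counterpart remains open.

\end{document}
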